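\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Supp}{Supp}

\title{Identification of dynamic discrete choice models\\ when every parameter is heterogeneous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
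Point identification of unobserved heterogeneity in dynamic discrete choice (DDC) models usually rests on an injectivity condition, which can fail when agents differ in several ways. This paper gives a general result that does not need it. Consider a stationary logit DDC model with $J+1$ actions and a $d$-dimensional permanent type, which may enter nonlinearly. Under analyticity and relevance conditions, $4d+J+2$ periods are as informative as an infinite panel. Hence, if the model is identified when agents are identical, the joint distribution of all its parameters is nonparametrically identified when they are not. This covers random intercepts, slopes and discount factors together, and the panel length is optimal up to a constant factor. The result extends to lagged choices and to type-specific Gaussian state transitions. The proof separates types by the complex poles of their choice probabilities.

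\begin{description}
\item[Keywords:] Dynamic discrete choice, mixture models, random coefficients, discount factor, nonparametric identification.
\item[JEL Classification Codes:] C14, C23, C25, C61
\end{description}
\end{abstract}

\section{Introduction}

The agents in a dynamic discrete choice (DDC) model may differ in their taste for each action, their response to prices, their switching costs and their patience. Applied work typically lets a few of these parameters vary across a few types (e.g., Keane and Wolpin, 1997). This paper asks how much of that restraint is needed. Suppose a model is identified when all agents share one parameter vector $\theta$. If each agent instead draws $\theta$ from an arbitrary distribution, does a panel of fixed length identify that distribution?

The standard approach goes through the conditional choice probability (CCP) $P(a,x,\theta)$ of action $a$ in state $x$. It requires that, for signed measures $\mu$,
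\begin{equation}\label{eq:inj}
\int P(a,x,\theta)\,d\mu(\theta)=0\ \text{ for all }(a,x)\quad\Longrightarrow\quad\mu=0.
\end{equation}
Kasahara and Shimotsu (2009) and Hu and Shum (2012) assume conditions of this kind. Bunting (2022) derives \eqref{eq:inj} from primitives and obtains identification from four periods. His infinite-horizon model has a known discount factor and linear payoffs, with one random slope per action. A variant allows random intercepts instead, provided actions have no effect on transitions from an open set of states. He excludes lagged choices, and his Remark 3 points to the difficulty of finding primitive conditions when transitions depend on the type.

The general question cannot be settled by proving \eqref{eq:inj} for larger classes of models. The condition already fails in a binary logit whose payoff is a quadratic in the state with three random coefficients (see the proof of Theorem \ref{thm:lower}).

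The main contribution of this paper is to show that the answer is nevertheless yes. Let there be $J+1$ actions, and let the type range over a compact set of dimension $d$. Theorem \ref{thm:id} shows that $4d+J+2$ periods identify the distribution of the CCP function across agents, which is all that an infinite panel would reveal. Identification under heterogeneity thus reduces to identification under homogeneity. The parametrization can be any analytic one. The type distribution may be continuous, discrete or singular, and may depend freely on the initial state. The state space may be arbitrarily small. Theorem \ref{thm:lower} shows that no such result holds with fewer than $\max\{d/2,J\}$ periods.

The method also handles lagged choices (Theorem \ref{thm:lag}) and type-specific Gaussian transitions (Theorem \ref{thm:trans}). In a renewal model in the style of Rust (1987), it identifies the joint distribution of intercepts, slopes, switching costs and the discount factor (Corollary \ref{cor:disc}).

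The main restrictions are stationarity, logit shocks, and payoffs and transitions that are entire functions of the current state. The last is stronger than the real analyticity in Bunting (2022). It admits censored normal transitions, for instance, but not the truncated normal of his simulations. Also, in his model his result needs fewer periods. Remark \ref{rem:need} shows that real analyticity is not enough for the general theorem.

Section \ref{sec:model} presents the model and the main results, Section \ref{sec:ext} the extensions, and Section \ref{sec:est} a consequence for estimation. Proofs are in the appendix.

\paragraph{Related literature.}
The closest paper is Bunting (2022). Like Hu and Shum (2012), it applies an operator diagonalization in the manner of Hu and Schennach (2008). Higgins and Jochmans (2023) treat finite mixtures under rank conditions. Without rank conditions, Vandermeulen and Scott (2019) show that $2m-1$ repeated observations identify a mixture of $m$ types and that fewer may not. Here the panel length depends on the dimension of the type, and the number of types is unlimited. Fox, Kim, Ryan and Bajari (2012) identify the static random coefficients logit with a linear index. Aguirregabiria, Gu and Luo (2021) and Dano, Honor\'e and Weidner (2026) identify common parameters of dynamic logit models by eliminating the heterogeneity. For identical agents, see Magnac and Thesmar (2002) and Abbring and Daljord (2020).

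Complex poles of the sigmoid were used by Fefferman (1994) to identify finite neural networks. The difficulty here is that the poles of a continuum of types fill regions of the plane and can collide. Sontag (2002) shows that $2d+1$ experiments determine a single $d$-dimensional parameter of an analytic system, whereas the unknown below is a distribution. One step of the proof relies on a theorem of Noguchi, Winkelmann and Yamanoi (2008), in the form given by Levin and Wang (2020). The lower bound uses a differential operator that annihilates the likelihood, a device studied by Le, Bariletto, Rinaldo and Ho (2026). Botosaru and Powell (2026) give related support conditions for linear panels.

\textbf{Notation:} Measures are finite and Borel, and may be complex. A measure $\mu$ is concentrated on $S$ if $|\mu|(S^c)=0$, and $\Supp(\mu)$ is its closed support. The order of vanishing of $f$ at $s$ is $\ord_sf$.

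\section{Model and identification}\label{sec:model}

\subsection{Model setup}

An infinitely lived agent has a permanent type $\theta\in\Theta$. In period $t$ she sees a state $X_t\in\X\subset\R^k$ and shocks $\epsilon_t$, chooses $A_t\in A=\{0,\dots,J\}$ with $J\ge1$, and receives $u(X_t,A_t,\theta)+\epsilon_{t,A_t}$. She maximizes expected payoffs discounted by $\rho(\theta)$. The maps $u$ and $\rho$ are known, so all unknown parameters are part of $\theta$. The econometrician observes the distribution of $(X_t,A_t)_{t=1}^T$.

\begin{assumption}\label{h1}
(i) The shocks $\epsilon_{t,a}$ are i.i.d.\ centered type I extreme value, independent of $\theta$ and of current and past states. Given $\theta$ and the history through period $t$, $X_{t+1}$ has distribution $F(\cdot\mid X_t,A_t,\theta)$. (ii) $\X$ is compact with non-empty interior. (iii) $\Theta\subset\R^p$ is a compact subanalytic set of dimension at most $d$, and $0\le\rho(\theta)<1$.
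\end{assumption}

Boxes are subanalytic, as are all compact sets defined by finitely many polynomial equations and inequalities.

\begin{assumption}\label{h2}
Each point of $\Theta$ has a neighborhood $U\subset\C^p$ such that $\rho$ extends holomorphically to $U$ and, for each $a$, the maps $(x,\theta)\mapsto u(x,a,\theta)$ and $(x,\theta)\mapsto F(\cdot\mid x,a,\theta)$ extend holomorphically to $\C^k\times U$. The last map takes values in the complex measures on $\X$ with the total variation norm.
\end{assumption}

Payoffs may thus be polynomial or exponential in the state, as with constant absolute risk aversion of unknown degree. The value function solves
\begin{equation}\label{eq:bell}
V(x,\theta)=\log\sum_{a\in A}\exp\Big\{u(x,a,\theta)+\rho(\theta)\int V(x',\theta)\,F(dx'\mid x,a,\theta)\Big\}.
\end{equation}
Let $\delta_a(x,\theta)$ be the term in braces for action $a$ minus the same term for action $0$. Then
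\[
P(a,x,\theta)=\frac{\exp\delta_a(x,\theta)}{E(x,\theta)},\qquad E(x,\theta)=\sum_{a\in A}\exp\delta_a(x,\theta).
\]
By Lemma \ref{lem:ccp}, $\delta_a$ and $E$ extend to entire functions of $x$. The extensions are denoted by the same symbols.

\begin{assumption}\label{h3}
For each $\theta\in\Theta$ and each nonzero $l\in\Z^J$, the function $\sum_{a=1}^Jl_a\delta_a(\cdot,\theta)$ is not constant on $\X$.
\end{assumption}

With two actions, this says only that every type's choice probability responds to the state. With more, it plays the role of the rank condition I2(iv) in Bunting (2022).

\begin{example}[Linear payoffs, Gaussian transitions]\label{ex}
Let $\X$ be a box. Let $u(x,0,\theta)=0$ and $u(x,a,\theta)=\alpha_a+x^\top\beta_a$ for $a\ge1$, with $\beta_1,\dots,\beta_J$ linearly independent. After action $a$, let $X_{t+1}$ be the projection onto $\X$ of a $N(c_a+B_aX_t,\Sigma_a)$ vector, with $\Sigma_a$ positive definite. Any of $(\alpha,\beta,\rho,c,B,\Sigma)$ may be coordinates of $\theta$. Assumption \ref{h2} holds because the normal density is a holomorphic $L^1$-valued function of its mean on $\C^k$ and, locally, of its covariance. Assumption \ref{h3} holds because $\delta_a(x,\theta)-x^\top\beta_a$ is bounded on $\R^k$.
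\end{example}

\subsection{Isolating types}

The substitute for injectivity is a way to spend a few periods in order to discard almost all types. Write $\theta'\sim\theta$ if there is a permutation $\pi$ of $A$ with $P(a,\cdot,\theta')=P(\pi(a),\cdot,\theta)$ for all $a$. Let $[\theta]$ be the equivalence class of $\theta$. It contains at most $(J+1)!$ distinct CCP functions.

Let $\mathcal W_n$ be the set of continuous functions $W:\C^{kn}\times\Theta\to\C$ that are entire in the first argument. Call a measure $\nu$ on $\Theta$ an \emph{$n$-residue of $\mu$ at} $z\in\C^{kn}$ if, for every $W\in\mathcal W_n$, the identity
\begin{equation}\label{eq:null}
\int W(x_1,\dots,x_n,\theta)\prod_{t=1}^nP(0,x_t,\theta)\,d\mu(\theta)=0\quad\text{for all }x_1,\dots,x_n\in\R^k
\end{equation}
implies $\int W(z,\theta)\,d\nu(\theta)=0$. In applications, $\mu$ is the difference between two type distributions and $W$ collects the other factors of the likelihood.

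\begin{theorem}[Isolation]\label{thm:iso}
Assume \ref{h1}--\ref{h3}. Let $\mu\ne0$ be concentrated on a Borel set $S\subset\Theta$. Then, for some $1\le n\le4d+1$ and $\theta_1\in\Theta$, $\mu$ has a nonzero $n$-residue that is concentrated on $S\cap[\theta_1]$.
\end{theorem}

\paragraph{Overview of proof of Theorem \ref{thm:iso}.}
Restrict each $x_t$ to a complex line. The identity \eqref{eq:null} continues analytically until $x_t$ reaches a zero of $E(\cdot,\theta)$ for some $\theta\in\Supp(\mu)$. High-order Taylor coefficients are dominated by the nearest such poles. If one period is expanded near a pole and another near its complex conjugate, the leading terms are mixed moments of the pole's location and its conjugate. Such moments determine a measure on the plane. One can therefore condition on the location of the pole, which lowers the dimension of the set of types.

Two obstacles remain. First, the nearest pole may be a point where several poles collide. Further periods are then used to move to a point where they have separated. Each such step is shown to buy a further reduction in dimension, which keeps the total cost linear in $d$ (Lemma \ref{lem:loc}). Second, the poles may form a discrete set, and those of one type may be hidden among those of others. Nevanlinna theory shows that this cannot happen to all types in a finite family (Lemma \ref{lem:own}).

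\subsection{Identification}

\begin{assumption}\label{h4}
(i) The transition $F(\cdot\mid x,a)$ does not depend on $\theta$. (ii) For each $x_1$ and $(a_1,\dots,a_{T-1})$, the distribution $\prod_{t<T}F(dx_{t+1}\mid x_t,a_t)$ of $(X_2,\dots,X_T)$ is not singular with respect to Lebesgue measure.
\end{assumption}

Under part (i) the transition is directly observable, and it is treated as known. Part (ii) holds in Example \ref{ex}. If $G$ is the distribution of $\theta$ given $X_1=x_1$, the conditional distribution of the data is
\begin{equation}\label{eq:lik}
\Big(\int\prod_{t=1}^TP(a_t,x_t,\theta)\,dG(\theta)\Big)\prod_{t=1}^{T-1}F(dx_{t+1}\mid x_t,a_t).
\end{equation}
Say that the model is \emph{identified under homogeneity} if distinct types have distinct CCP functions on $A\times\X$.

\begin{theorem}[Identification]\label{thm:id}
Assume \ref{h1}--\ref{h4} and $T\ge4d+J+2$, and fix $x_1\in\X$. Two probability measures on $\Theta$ generate the same distribution \eqref{eq:lik} if and only if they induce the same distribution of the CCP function $P(\cdot,\cdot,\theta)$. In particular, every type distribution is point identified if and only if the model is identified under homogeneity.
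\end{theorem}

\begin{remark}[\textbf{Common parameters}]
Unknown parameters that all agents share do not add to the panel length. If $\theta=(\gamma,\beta)$ with $\gamma$ common, any two candidate distributions lie on the union of two slices of $\Theta$. Theorem \ref{thm:id} applies to that union with $d=\dim\beta$.
\end{remark}

\begin{remark}[\textbf{Role of the assumptions}]\label{rem:need}
Let $J=1$ and let $X_t$ be i.i.d.\ uniform on $[0,1]$, so that $\delta_1$ is the difference in flow payoffs. If $\delta_1=\theta$, which violates \ref{h3}, the data reveal only $T$ moments of $e^\theta/(1+e^\theta)$. Next let $\delta_1=\log\{\theta e^x/(1+(1-\theta)e^x)\}$ with $\theta\in[1/4,3/4]$. This payoff satisfies \ref{h3} and is real analytic on $\R$, but is not entire. Since $P(1,x,\theta)=\theta e^x/(1+e^x)$, the data reveal only $T$ moments of $\theta$. In both cases Theorem \ref{thm:id} fails for every $T$.
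\end{remark}

The panel length in Theorem \ref{thm:id} has the right order in $d$ and $J$.

\begin{theorem}[Panel length]\label{thm:lower}
If $1\le T<\max\{d/2,J\}$, there is a model that satisfies \ref{h1}--\ref{h4} and is identified under homogeneity, in which two distinct type distributions, both independent of $X_1$, generate the same data.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Lagged choices}

Let the payoff $u(x,y,a,\theta)$ also depend on the previous action $y=A_{t-1}$, as in models of entry or brand loyalty. The functions $V$, $\delta_a$ and $P$ then have $y$ as an extra argument, and $V(x',a,\theta)$ replaces $V(x',\theta)$ in \eqref{eq:bell}. The initial state is $(X_1,A_0)$.

\begin{theorem}\label{thm:lag}
Assume \ref{h1}--\ref{h4}, with \ref{h2} and \ref{h3} holding for each $y\in A$. If $T\ge1+(J+1)(4d+J+1)$, the conclusion of Theorem \ref{thm:id} holds conditional on any initial state.
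\end{theorem}

\subsection{Random intercepts and discount factors}

To apply Theorems \ref{thm:id} and \ref{thm:lag}, one only has to study a single agent.

\begin{corollary}\label{cor:disc}
Assume \ref{h1}, and consider Example \ref{ex} with a common transition and $T$ as in Theorem \ref{thm:id}.
\begin{enumerate}
\item[(i)] If $\rho$ is known, the joint distribution of $(\alpha,\beta)$ given the initial state is identified.
\item[(ii)] If $B_0=0$, so that action $0$ renews the state, and $B_1$ is nonsingular, the joint distribution of $(\alpha,\beta,\rho)$ given the initial state is identified.
\end{enumerate}
If a term $\psi_a1\{A_{t-1}=a\}$ is added to the payoff of each $a\ge1$ and $T$ is as in Theorem \ref{thm:lag}, both statements hold with $\psi$ included among the random parameters.
\end{corollary}

Part (ii) permits any dependence between patience and tastes, and a mass of myopic agents at $\rho=0$.

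\subsection{Type-dependent transitions}

The weight $W$ in \eqref{eq:null} may depend on both the states and the type, so it can absorb type-specific transition densities. Return to the model without lagged choices.

\begin{assumption}\label{h5}
(i) The state space and transitions are as in Example \ref{ex}, where $(c_a,B_a,\Sigma_a)$ are known continuous functions of $\theta$ and each $B_a$ has spectral radius below one. (ii) Distinct types differ in their CCP function or in $(c,B,\Sigma)$. (iii) Types with $\theta\sim\theta'$ have the same CCP function.
\end{assumption}

\begin{theorem}\label{thm:trans}
Assume \ref{h1}--\ref{h3} and \ref{h5}, and let $D=3k(k+1)/2$. If $T\ge4d+3+3(J+1)D$, the distribution of $\theta$ given $X_1$ is point identified.
\end{theorem}

Part (ii) of \ref{h5} is identification under homogeneity. By the proof of Corollary \ref{cor:disc}, it holds in both cases considered there. Part (iii) holds in Example \ref{ex} if $J=1$ and one slope has a known strict sign. It also holds if, as in Bunting (2022), the coefficient vectors $\gamma_1,\dots,\gamma_J$ on $J$ of the state variables are common and linearly independent. In that case a relabeling $\pi$ satisfies $\gamma_{\pi(a)}-\gamma_{\pi(0)}=\gamma_a$, where $\gamma_0=0$. Summing over $a$ gives $\gamma_{\pi(0)}=0$, so $\pi$ is the identity.

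\section{Estimation}\label{sec:est}

Theorem \ref{thm:id} identifies $G$ among all probability measures on $\Theta$. That class is weakly compact, so the argument of Kiefer and Wolfowitz (1956) applies to fixed grid estimators such as the one in Bunting (2022). The simplest case is the following.

\begin{corollary}\label{cor:est}
Under the conditions of Theorem \ref{thm:id}, suppose the model is identified under homogeneity, $\theta$ has distribution $G$ and is independent of $X_1$, and $F$ is known. Let $\Theta_n\subset\Theta$ be finite sets that converge to $\Theta$ in Hausdorff distance. Let $\hat G_n$ maximize the likelihood of $n$ i.i.d.\ panels over probability measures on $\Theta_n$. Then $\hat G_n\to G$ weakly, almost surely.
\end{corollary}

\section{Conclusion}

In the logit DDC models studied here, whatever can be identified for identical agents can be identified in distribution for heterogeneous ones. The required panel length is linear in the number of heterogeneous parameters, and injectivity is not needed. The best constant in that bound, rates of convergence, and the case of non-logit shocks remain open.

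\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbring, J. and \O. Daljord (2020). Identifying the discount factor in dynamic discrete choice models. \emph{Quantitative Economics} 11, 471--501.
\item Aguirregabiria, V., J. Gu and Y. Luo (2021). Sufficient statistics for unobserved heterogeneity in structural dynamic logit models. \emph{Journal of Econometrics} 223, 280--311.
\item Botosaru, I. and J. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.
\item Bunting, J. (2022). Continuous permanent unobserved heterogeneity in dynamic discrete choice models. arXiv:2202.03960.
\item Dano, K., B. Honor\'e and M. Weidner (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
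\item van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.
\item Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana} 10, 507--555.
\item Fox, J., K. Kim, S. Ryan and P. Bajari (2012). The random coefficients logit model is identified. \emph{Journal of Econometrics} 166, 204--212.
\item Higgins, A. and K. Jochmans (2023). Identification of mixtures of dynamic discrete choices. \emph{Journal of Econometrics} 237.
\item Hotz, V. J. and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.
\item Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\item Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171, 32--44.
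\item Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica} 77, 135--175.
\item Keane, M. and K. Wolpin (1997). The career decisions of young men. \emph{Journal of Political Economy} 105, 473--522.
\item Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics} 27, 887--906.
\item Le, D., N. Bariletto, A. Rinaldo and N. Ho (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.
\item Levin, A. and J. T.-Y. Wang (2020). Greatest common divisors of analytic functions and Nevanlinna theory on algebraic tori. \emph{Journal f\"ur die reine und angewandte Mathematik} 767, 77--107. Theorem numbers follow arXiv:1903.03876.
\item Magnac, T. and D. Thesmar (2002). Identifying dynamic discrete decision processes. \emph{Econometrica} 70, 801--816.
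\item Noguchi, J., J. Winkelmann and K. Yamanoi (2008). The second main theorem for holomorphic curves into semi-abelian varieties II. \emph{Forum Mathematicum} 20, 469--503.
\item Ru, M. (2001). \emph{Nevanlinna Theory and Its Relation to Diophantine Approximation}. World Scientific.
\item Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. \emph{Econometrica} 55, 999--1033.
\item Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12, 553--583.
\item Vandermeulen, R. and C. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--2733.
\end{list}}

\appendix
\section{Proofs}

For $M\subset\Theta$, let $[M]=\bigcup_{\theta\in M}[\theta]$. Given a direction $v\in\R^k$, write
\[
e(s,\theta)=E(sv,\theta),\qquad Z(K)=\{s\in\C:e(s,\theta)=0\text{ for some }\theta\in K\}.
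\]
The function $e(\cdot,\theta)$ is entire and positive on $\R$. So for compact $K$, the set $Z(K)$ is closed, invariant under conjugation, and disjoint from $\R$. If $\theta'\sim\theta$ through $\pi$, then $E(\cdot,\theta')=E(\cdot,\theta)\exp\{-\delta_{\pi(0)}(\cdot,\theta)\}$. Equivalent types therefore have the same zeros, with the same multiplicities.

The proofs use two groups of published results.

\emph{Subanalytic sets} (van den Dries and Miller, 1996; van den Dries, 1998, Chapter 4). Bounded subanalytic sets are preserved by finite unions, differences, closures and projections, and by intersection with the zero set of a function analytic near their closure. Each is a finite disjoint union of connected subanalytic analytic manifolds, called strata. For non-empty $M$, $\dim(\cl M\setminus M)<\dim M$, with $\dim\emptyset=-\infty$. Under a projection of $M$, the points whose fiber has dimension $i$ form a subanalytic set, and its preimage has dimension larger by $i$.

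\emph{Nevanlinna theory} (Ru, 2001). Let $\mathsf T(r,g)$ be the characteristic of an entire function $g$ and $\mathsf N(r,g)$ the integrated counting function of its zeros. Let $\mathsf N_{\gcd}(r,g,h)$ count common zeros with the smaller of the two multiplicities. Borel's theorem states that zero-free entire functions with nonconstant pairwise ratios are linearly independent. Now let $g=(g_1,\dots,g_n)$ be zero-free entire functions such that $g^l=\prod_ig_i^{l_i}$ is nonconstant for every nonzero $l\in\Z^n$. The following inequalities hold for $r$ outside a set of finite Lebesgue measure.
\begin{enumerate}
\item[(N1)] For nonzero constants $b_i$, $\mathsf N(r,1+\sum_ib_ig_i)\ge\frac12\max_i\mathsf T(r,g_i)$. This is Cartan's second main theorem (Levin and Wang, 2020, Theorem 2.7), applied to $[1:g_1:\dots:g_n]$, the coordinate hyperplanes and one further hyperplane.
\item[(N2)] For nonconstant coprime polynomials $\Phi,\Phi'$ and any $\varepsilon>0$, $\mathsf N_{\gcd}(r,\Phi(g),\Phi'(g))\le\varepsilon\max_i\mathsf T(r,g_i)$ (Levin and Wang, 2020, Theorem 1.3(a)).
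\end{enumerate}

\subsection{Proof of results in Section \ref{sec:model}}

\subsubsection{Proof of Theorem \ref{thm:iso}}

\begin{proof}
First note that residues compose. Let $\nu$ be an $n$-residue of $\mu$ at $z$, and $\nu'$ an $n'$-residue of $\nu$ at $z'$. Suppose $W\in\mathcal W_{n+n'}$ satisfies \eqref{eq:null}. For fixed real $x'$, the function $W(\cdot,x',\cdot)\prod_tP(0,x'_t,\cdot)$ lies in $\mathcal W_n$, so $\int W(z,x',\theta)\prod_tP(0,x_t',\theta)\,d\nu=0$. It follows that $\int W(z,z',\theta)\,d\nu'=0$. Thus $\nu'$ is an $(n+n')$-residue of $\mu$.

Let $K=\Supp(\mu)$. The following claim is proved by induction on $j\ge0$: if $K\subset[M]$ for a compact subanalytic $M\subset\Theta$ with $\dim M\le j$, then the conclusion holds with $n\le4j+1$. The theorem is the case $M=\Theta$.

Partition $M$ into strata $C_i$. If $C_i\cap[K]$ contains two inequivalent points, select two such points and call $C_i$ \emph{rich}. Otherwise select one point of $C_i\cap[K]$, if there is any. Lemma \ref{lem:own}, applied to the selected points, gives $v$, $s_1$ and $\theta_1$.

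If $Z(K)$ has an accumulation point, Lemma \ref{lem:loc} gives a $4m$-residue, $1\le m\le j$, to which the claim applies with $j-m$. The total length is at most $4m+4(j-m)+1$.

Suppose instead that $Z(K)$ has no accumulation point, so that its complement is connected. Take a closed disc centered at $s_1$ that contains no other point of $Z(K)$. By the argument principle, $\ord_{s_1}e(\cdot,\theta)$ is locally constant on $K$. Let $q$ be its maximum, attained on the open and closed subset $K_1$ of $K$. Since $\theta_1\in[K]$, we have $q\ge\ord_{s_1}e(\cdot,\theta_1)\ge1$.

If $W\in\mathcal W_1$ satisfies \eqref{eq:null}, then $\int W(sv,\theta)/e(s,\theta)\,d\mu=0$ on $\C\setminus Z(K)$ by analytic continuation. Multiply by $(s-s_1)^{q-1}$ and integrate around the disc to obtain
\[
\int_{K_1}W(s_1v,\theta)\,\frac{q!}{\partial_s^qe(s_1,\theta)}\,d\mu(\theta)=0.
\]
This exhibits a nonzero $1$-residue that is concentrated on $S$ and has support $K_1$.

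Let $M'$ be the union of $\{\theta_1\}$ and the closures of the sets $\{\theta\in C_i:\ord_{s_1}e(\cdot,\theta)\ge q\}$ over rich $C_i$. Any selected point of order at least $q$ is equivalent to $\theta_1$, so $K_1\subset[M']$. Each rich stratum contains a selected point outside $[\theta_1]$, whose order is below $q$. The analytic equations expressing $\ord_{s_1}e\ge q$ therefore cut out a subset of lower dimension in that stratum. If $j=0$, no stratum is rich, so $K_1\subset[\theta_1]$ and the proof is complete. If $j\ge1$, then $\dim M'\le j-1$, and induction gives a total length of at most $1+4(j-1)+1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
Expression \eqref{eq:lik} depends on $G$ only through the distribution of the CCP function. For the converse, let $G$ and $\tilde G$ generate the same data. Let $\sigma(\theta)$ be the lexicographically smallest element of the compact set of types with the same CCP function as $\theta$. This map is Borel, and distinct points of $S=\{\theta:\sigma(\theta)=\theta\}$ have distinct CCP functions. Let $\mu$ be the image of $G-\tilde G$ under $\sigma$. It suffices to show $\mu=0$.

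For each action sequence, $\int\prod_{t=1}^TP(a_t,x_t,\theta)\,d\mu$ is a real analytic function of $(x_2,\dots,x_T)\in\R^{k(T-1)}$. By \ref{h4}(ii) its zero set has positive Lebesgue measure, so it vanishes identically. Summing over $a_1$, and over any unwanted later actions, shows that $\mu$ integrates to zero every product of at most $T-1$ CCPs at arbitrary real states.

Suppose $\mu\neq0$, and take $n$, $\theta_1$ and a residue $\nu$ from Theorem \ref{thm:iso}. Since $n+J\le T-1$, identity \eqref{eq:null} holds for $W=\prod_{a=1}^JP(a,x'_a,\theta)$ with any fixed real $x'_1,\dots,x'_J$. The set $S\cap[\theta_1]$ is finite, and its points correspond to distinct permutations $\pi$. Writing $\nu_\pi$ for their masses,
\[
\sum_\pi\nu_\pi\prod_{a=1}^JP(\pi(a),x'_a,\theta_1)=0\quad\text{for all }x'_1,\dots,x'_J.
\]
A permutation is determined by $\pi(1),\dots,\pi(J)$. The products are thus distinct tensor products of functions that are linearly independent by Lemma \ref{lem:ccp}. Hence $\nu=0$, a contradiction.
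\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $X_t$ be i.i.d.\ uniform on $[0,1]$, so that continuation values cancel.

Suppose $2T+1\le d$. Let $\Theta=[1,2]^d$, $u(x,0,\theta)=0$, $u(x,1,\theta)=\sum_{i=0}^{d-1}\theta_ix^i$, and $u(x,a,\theta)=x^{d+a}$ for $a\ge2$. The assumptions hold, and the model is identified under homogeneity. The likelihood of any history has the form $L(\theta)=h(u(x_1,1,\theta),\dots,u(x_T,1,\theta))$ with $h$ smooth.

Let $Q(\xi)=\det(\xi_{i+i'})_{i,i'=0}^T$, a nonzero homogeneous polynomial. If $\xi_i=\sum_{t=1}^Tx_t^i\eta_t$, the matrix has rank at most $T$, so $Q(\xi)=0$ identically in $\eta$. By the chain rule, $Q(\partial_\theta)L=0$. Take a smooth $\varphi\ne0$ with compact support in the interior of $\Theta$. Then $Q(\partial_\theta)\varphi$ is nonzero, as its Fourier transform shows. By integration by parts it is orthogonal to $1$ and to every $L$. For small $\varepsilon>0$, the densities $1\pm\varepsilon Q(\partial_\theta)\varphi$ generate the same data.

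Suppose next that $T\le J-1$. Let $\Theta$ be the set of permutation matrices of order $J+1$, and let type $\pi$ have $u(x,a,\pi)=x^{\pi(a)}$. The assumptions and identification under homogeneity again hold. Every history leaves two actions unchosen. Exchanging the values of $\pi$ at those actions preserves the likelihood and changes the sign of $\pi$. So the uniform distributions on even and on odd permutations generate the same data.
\end{proof}

\subsubsection{Supporting lemmas}

\begin{lemma}[Regularity of the log-odds]\label{lem:ccp}
Under \ref{h1} and \ref{h2}, each point of $\Theta$ has a complex neighborhood $U$ such that the $\delta_a$ extend holomorphically to $\C^k\times U$. The extensions are real on $\R^k\times\Theta$. Under \ref{h3}, the functions $P(a,\cdot,\theta)$, $a\in A$, are linearly independent for each $\theta$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:bell} defines a contraction on real continuous functions on $\X$, uniformly in $\theta\in\Theta$. So $\theta\mapsto V(\cdot,\theta)$ is continuous. Near $(V(\cdot,\theta_0),\theta_0)$ the same expression is a holomorphic map $C(\X;\C)\times\C^p\to C(\X;\C)$. Its derivative in $V$ at that point has norm at most $\rho(\theta_0)<1$. The implicit function theorem gives a locally unique fixed point that is holomorphic in $\theta$, and by continuity it equals $V$ at nearby points of $\Theta$. Substituting it into the definition of $\delta_a$ gives the extension. For $\theta\in\Theta$, the extension in $x$ is unique and real on $\R^k$ because $\X$ has an interior point.

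If $h$ is a nonconstant entire function on $\C^k$, then $s\mapsto h(sv)$ is nonconstant for almost every $v\in\R^k$. Applying this to the differences $\delta_a-\delta_{a'}$, the last assertion follows from Borel's theorem.
\end{proof}

\begin{lemma}[A distinguishing pole]\label{lem:own}
Assume \ref{h1}--\ref{h3}, and let $\Theta_0\subset\Theta$ be finite and non-empty. There are $v\in\R^k$, $\theta_1\in\Theta_0$ and a zero $s_1$ of $e(\cdot,\theta_1)$ such that
\[
\ord_{s_1}e(\cdot,\theta)<\ord_{s_1}e(\cdot,\theta_1)\quad\text{for all }\theta\in\Theta_0\setminus[\theta_1].
\]
\end{lemma}

\begin{proof}
Modulo constants, the functions $\delta_a(\cdot,\theta)$ with $\theta\in\Theta_0$ generate a finitely generated torsion-free abelian group. Let $h_1,\dots,h_n$ be integer combinations of them that form a basis. Choose $v$ so that $\sum_il_ih_i(sv)$ is nonconstant for each of the countably many nonzero $l\in\Z^n$, and put $g_i(s)=\exp h_i(sv)$. Then $e(\cdot,\theta)=\Phi_\theta(g)$ for a Laurent polynomial
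\[
\Phi_\theta(Y)=1+\sum_{a=1}^Jb_{a\theta}Y^{l_{a\theta}},\qquad b_{a\theta}>0,
\]
whose exponents $l_{1\theta},\dots,l_{J\theta}\in\Z^n$ are linearly independent by \ref{h3}. The ring of Laurent polynomials has unique factorization, and its units are the nonzero multiples of monomials. If $\Phi_{\theta'}$ is a unit times $\Phi_\theta$, matching terms shows that $\theta'\sim\theta$.

Let $\mathsf T(r)=\max_{a,\theta}\mathsf T(r,g^{l_{a\theta}})$, which tends to infinity. Some $\theta_0\in\Theta_0$ attains the maximum for all $r$ in a set $\mathcal R$ of infinite measure. The next step is to find $\theta_1$ and an irreducible factor $\Phi$ of $\Phi_{\theta_1}$ that divides no $\Phi_\theta$ with $\theta\in\Theta_0\setminus[\theta_1]$.

If $J\ge2$, take $\theta_1=\theta_0$ and $\Phi=\Phi_{\theta_0}$. Only irreducibility needs proof. The integer vectors in the rational span of the $l_{a\theta_0}$ form a direct summand $L$ of $\Z^n$, so it suffices to consider factorizations with exponents in $L$. For some positive integer $N$, $L$ lies in the lattice generated by the vectors $l_{a\theta_0}/N$. In the corresponding variables, $\Phi=1+\sum_ab_{a\theta_0}U_a^N$. This polynomial is irreducible, since it defines a smooth hypersurface in $\mathbb P^J$ and $J\ge2$.

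If $J=1$, let $l$ be a primitive integer vector parallel to $l_{1\theta_0}$. Among types whose exponent is a multiple of $l$, let $\theta_1$ have the largest multiple in absolute value. Changing the sign of $l$ if necessary, $\Phi_{\theta_1}=1+bY^{Nl}$ with $N\ge1$. Take the irreducible factor $\Phi=1-b^{1/N}e^{i\pi/N}Y^l$. Suppose it divides $\Phi_\theta=1+b'Y^{l'}$. Then $l'=N'l$ with $|N'|\le N$, and $b'b^{-N'/N}e^{-i\pi N'/N}=-1$. This forces $N'=\pm N$ and $b'=b^{\pm1}$, so $\theta\sim\theta_1$.

In both cases (N1) gives a constant $c>0$ such that $\mathsf N(r,\Phi(g))\ge c\,\mathsf T(r)$ for $r\in\mathcal R$ outside a set of finite measure.

Now fix $\theta\in\Theta_0\setminus[\theta_1]$, and take a basis of the lattice generated by the exponents of $\Phi$ and $\Phi_\theta$. The corresponding monomials in $g$ have characteristic $O(\mathsf T(r))$. In these variables, suitable monomial multiples of $\Phi$ and $\Phi_\theta$ are nonconstant coprime polynomials. By (N2), for every $\varepsilon>0$, $\mathsf N_{\gcd}(r,\Phi(g),\Phi_\theta(g))\le\varepsilon\mathsf T(r)$ outside a set of finite measure. Hence, for some $r>1$,
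\[
\mathsf N(r,\Phi(g))>\sum_{\theta\in\Theta_0\setminus[\theta_1]}\mathsf N_{\gcd}(r,\Phi(g),\Phi_\theta(g)).
\]
So $\Phi(g)$ has a zero $s_1$ at which its order exceeds that of every $\Phi_\theta(g)$ in the sum. Since $\Phi$ divides $\Phi_{\theta_1}$, the lemma follows.
\end{proof}

\begin{lemma}[Conditioning on poles]\label{lem:loc}
Assume \ref{h1} and \ref{h2}. Let $\mu\ne0$ be concentrated on $S$, with support $K\subset[M]$, where $M\subset\Theta$ is compact and subanalytic with $\dim M\le j$. Suppose that, for some direction $v$, $Z(K)$ has an accumulation point. Then for some $1\le m\le j$, $\mu$ has a nonzero $4m$-residue that is concentrated on $S$ and has support in $[M']$, where $M'\subset\Theta$ is compact and subanalytic with $\dim M'\le j-m$.
\end{lemma}

\begin{proof}
\emph{Step 1: pole locations to avoid.} Let $\Omega$ be the component of $\C\setminus Z(K)$ that contains $\R$. It is invariant under conjugation, and $\partial\Omega\subset Z(K)$. If $\partial\Omega$ had no accumulation point, its complement would be connected and hence equal to $\Omega$. That would give $Z(K)=\partial\Omega$, contrary to hypothesis. So there is a closed disc $\B$ whose interior contains infinitely many points of $\partial\Omega$.

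For $1\le m\le j+1$ and $\zeta\in\B^m$, let
\[
M_\zeta=\{\theta\in M:e(\zeta_t,\theta)=0\text{ for }t=1,\dots,m\},\qquad \mathcal D_m=\{\zeta\in\B^m:\dim M_\zeta>j-m\}.
\]
The subanalytic set $\{(\theta,\zeta):\theta\in M_\zeta\}$ has finite fibers over $M$, so its dimension is at most $j$. Hence $\dim\mathcal D_m\le m-1$. Put $\N_{j+1}=\cl\mathcal D_{j+1}$ and, for $m=j,\dots,1$,
\[
\N_m=\cl\mathcal D_m\ \cup\ \bigcup_{t=1}^m\big\{\zeta\in\B^m:(\zeta,\zeta_t)\in\cl(\N_{m+1}\setminus\Delta_t)\big\},
\]
where $\Delta_t=\{\zeta\in\B^{m+1}:\zeta_{m+1}=\zeta_t\}$. The points $(\zeta,\zeta_t)$ appearing here belong to the closure of $\N_{m+1}\setminus\Delta_t$ but not to that set. By downward induction, each $\N_m$ is compact and subanalytic with $\dim\N_m\le m-1$. In particular, $\N_1$ is finite.

\emph{Step 2: a tuple of poles that does not split.} Choose $c'\in\Omega$ very close to a point of $(\partial\Omega\cap\inter\B)\setminus\N_1$. A point $s^*$ of $Z(K)$ nearest to $c'$ then lies in $\inter\B\setminus\N_1$. Let $c=(c'+s^*)/2$. The closed disc centered at $c$ with $s^*$ on its boundary lies in $\Omega\cup\{s^*\}$. Introduce the coordinate $w$ by
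\[
s(w)=c+(s^*-c)/w,
\]
applied componentwise to vectors. Then $s(1)=s^*$, and $s(w)\in\Omega$ for every other $w$ with $|w|\ge1$. Define the compact sets
\[
Y_\theta=\{|w|\le1/2\}\cup\{w\ne0:e(s(w),\theta)=0\},\qquad \Y_m=\bigcup_{\theta\in K}Y_\theta^m.
\]
For $m\le j+1$, call $\omega\in\Y_m$ \emph{admissible} if
\begin{enumerate}
\item[(a)] $|\omega_t|>1/2$ for all $t$ and $s(\omega)\in(\inter\B)^m\setminus\N_m$;
\item[(b)] some polynomial $f$ satisfies $f(\omega)=1$ and $|f|<1$ on $\Y_m\setminus\{\omega\}$.
\end{enumerate}
The point $1\in\Y_1$ is admissible, with $f(w)=w$. If $\omega$ is admissible, then $M_{s(\omega)}\neq\emptyset$ because $K\subset[M]$, and (a) forces $m\le j$. Fix an admissible $\omega$ with $m$ maximal, together with its polynomial $f$.

For no $t$ is $(\omega,\omega_t)$ a limit of points of $\Y_{m+1}$ with $w_{m+1}\ne w_t$. To see this, suppose that it is, and let
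\[
g(w)=f(w_1,\dots,w_m)\,f(w_1,\dots,w_{t-1},w_{m+1},w_{t+1},\dots,w_m).
\]
Then $g(\omega,\omega_t)=1$ and $|g|<1$ elsewhere on $\Y_{m+1}$. By the definition of $\N_m$, the point $(\omega,\omega_t)$ has an open neighborhood $\mathcal V$ in which every point with $w_{m+1}\neq w_t$ satisfies (a). By supposition, at some point of $\Y_{m+1}$ with $w_{m+1}\ne w_t$, the value of $|g|$ exceeds its maximum on $\Y_{m+1}\setminus\mathcal V$. Put $h=g^N\cdot(w_{m+1}-w_t)$. For large $N$, a maximizer $\omega'$ of $|h(w)|(1+\|w\|^2)^{1/2}$ on $\Y_{m+1}$ therefore lies in $\mathcal V$ and has $h(\omega')\ne0$. So $\omega'$ satisfies (a). It also satisfies (b), with the polynomial
\[
\frac{h(w)\,\big(1+\sum_iw_i\overline{\omega'_i}\big)}{h(\omega')\,(1+\|\omega'\|^2)},
\]
since the Cauchy--Schwarz inequality for $(1,w)$ and $(1,\omega')$ is strict unless $w=\omega'$. This contradicts the maximality of $m$.

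Consequently there is $\varepsilon>0$ such that, for each $\theta\in K$, the set $Y_\theta^m$ has at most one point in the open polydisc of radius $\varepsilon$ about $\omega$. When it exists, call that point $\omega(\theta)$. Shrink $\varepsilon$ so that the whole polydisc satisfies (a).

\emph{Step 3: a contour integral.} Let $K_0=\{\theta\in K:\omega\in Y_\theta^m\}$, which is compact and non-empty. The vector $(\ord_{s(\omega_t)}e(\cdot,\theta))_{t\le m}$ takes finitely many values on $K_0$. Let $q$ be one that is maximal in the componentwise order.

Take $4m$ variables $\mathbf w=(w,w',\tilde w,\tilde w')\in(\C^m)^4$. Write $\bar s$ and $\bar f$ for $s$ and $f$ with conjugated coefficients. Let $x(\mathbf w)$ be the $4m$ states obtained by multiplying $v$ by the entries of $(s(w),s(w'),\bar s(\tilde w),\bar s(\tilde w'))$. Put
\[
\Gamma(\mathbf w)=f(w)f(w')\bar f(\tilde w)\bar f(\tilde w'),\qquad H(\mathbf w)=\prod_{t=1}^m\big[(w_t-w'_t)(\tilde w_t-\tilde w'_t)\big]^{2q_t-2}.
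\]
Let $W\in\mathcal W_{4m}$ satisfy \eqref{eq:null}, let $Q$ be a polynomial on $\C^{2m}$, and for $N\ge0$ define
\[
I_N(\theta)=\frac1{(2\pi i)^{4m}}\oint\Gamma(\mathbf w)^NH(\mathbf w)\,Q(w,\tilde w)\,\frac{W(x(\mathbf w),\theta)}{\prod_{t=1}^{4m}E(x_t(\mathbf w),\theta)}\,d\mathbf w,
\]
where each variable runs over the circle of radius $2$. Along the line $\C v$, the left side of \eqref{eq:null} is holomorphic on $\Omega^{4m}$. It vanishes on $\R^{4m}$, and hence throughout. By Fubini's theorem,
\begin{equation}\label{eq:IN}
\int I_N\,d\mu=0\quad\text{for all }N.
\end{equation}

Fix $\theta_0\in K$. Choose a circle about $0$, of radius in $(1/4,1/2)$, that avoids the zeros of $e(s(\cdot),\theta_0)$. In each of the variables $w_t,w'_t$, replace the circle of radius $2$ by this inner circle together with small circles about the finitely many zeros outside it. Use the mirror images of these circles, positively oriented, for $\tilde w_t,\tilde w_t'$. This writes $I_N(\theta_0)$ as a sum over finitely many tori.

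If $\theta_0\in K_0$, one of the tori is centered at $(\omega,\omega,\bar\omega,\bar\omega)$. Call it the main torus. As the small circles shrink, every other torus converges to a compact set on which $|\Gamma|<1$, by (b). If $\theta_0\notin K_0$, this is true of every torus. Fix the small radii below $\varepsilon$ so that $|\Gamma|\le\kappa(\theta_0)<1$ on all tori except the main one. By continuity, the same decomposition is valid for $\theta$ in a neighborhood $O(\theta_0)$ of $\theta_0$ in $K$, with denominators bounded away from zero on the contours. The tori other than the main one thus contribute $O(\kappa(\theta_0)^N)$, uniformly on $O(\theta_0)$.

Let $\theta_0\in K_0$, with multiplicity vector $q'$, and let $\theta\in O(\theta_0)$. Shrinking $O(\theta_0)$ if necessary, Rouch\'e's theorem gives $q'_t$ zeros inside the small circle about $\omega_t$. By Step 2 they all equal $\omega_t(\theta)$. So inside that circle
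\[
e(s(w),\theta)=(w-\omega_t(\theta))^{q'_t}\,b_t(w,\theta),\qquad b_t\ne0.
\]
For a holomorphic function $\phi$ of two variables, comparing degrees shows that the coefficient of $(\xi\xi')^{q'_t-1}$ in $(\xi-\xi')^{2q_t-2}\phi(\xi,\xi')$ is
\[
0\quad\text{if }q_t'<q_t,\qquad(-1)^{q_t-1}\binom{2q_t-2}{q_t-1}\phi(0,0)\quad\text{if }q'_t=q_t.
\]
By the maximality of $q$, either $q'=q$ or $q'_t<q_t$ for some $t$. The main torus therefore contributes exactly
\[
R(\theta)\,\tau(\theta)^N\,Q\big(\omega(\theta),\overline{\omega(\theta)}\big)\,W\big(z(\omega(\theta)),\theta\big),
\]
where $\tau(\theta)=|f(\omega(\theta))|^4\in[0,1]$, $z(\xi)=x(\xi,\xi,\bar\xi,\bar\xi)$, and
\[
R(\theta)=1\{q'=q\}\prod_{t=1}^m\binom{2q_t-2}{q_t-1}^2\,|b_t(\omega_t(\theta),\theta)|^{-4}.
\]
The functions $\omega(\theta)$, $\tau$ and $R$ are continuous and do not depend on the choice of $\theta_0$. We may take $R$ to be bounded on $O(\theta_0)$.

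Cover $K_0$ by finitely many of its neighborhoods $O(\theta_0)$, with union $O$. Cover the compact set $K\setminus O$ by finitely many neighborhoods of its own points. Then \eqref{eq:IN} gives
\begin{equation}\label{eq:decay}
\int_O\tau^N\,Q\big(\omega(\theta),\overline{\omega(\theta)}\big)\,W\big(z(\omega(\theta)),\theta\big)\,R\,d\mu=O(\kappa^N)\quad\text{as }N\to\infty.
\end{equation}
The set $O$, the functions $\tau$ and $R$, and the constant $\kappa\in(0,1)$ do not depend on $Q$ or $W$.

\emph{Step 4: conditioning.} A complex measure on $[0,1]$ whose moments are $O(\kappa^N)$ vanishes on $(\kappa,1]$. Indeed, its Cauchy transform extends holomorphically to $\{|\xi|>\kappa\}$, and Stieltjes inversion applies to its real and imaginary parts. Apply this to the image under $\tau$ of the measure $1_OQWR\,\mu$ in \eqref{eq:decay}. With $\mu'=1_{O\cap\{\tau>\kappa\}}R\,\mu$, we get
\begin{equation}\label{eq:exact}
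\int Q\big(\omega(\theta),\overline{\omega(\theta)}\big)\,W\big(z(\omega(\theta)),\theta\big)\,d\mu'=0\quad\text{for every polynomial }Q.
\end{equation}
The set $\{\theta\in O:\tau>\kappa,\ R>0\}$ is open in $K=\Supp(\mu)$ and contains a point of $K_0$. Hence $\mu'\ne0$.

Let $\lambda$ be the image of $|\mu'|$ under $\theta\mapsto\omega(\theta)$, and disintegrate $\mu'=\int\nu_\xi\,d\lambda(\xi)$. For $\lambda$-almost every $\xi$, the measure $\nu_\xi$ has total variation one and is concentrated on $S\cap\{\theta\in O:\omega(\theta)=\xi\}$. By \eqref{eq:exact} and the Stone--Weierstrass theorem,
\begin{equation}\label{eq:fiber}
\int W(z(\xi),\theta)\,d\nu_\xi(\theta)=0\quad\text{for $\lambda$-almost every }\xi.
\end{equation}
The functions $W$ that satisfy \eqref{eq:null} form a separable space under locally uniform convergence. So there is one such $\xi$ for which \eqref{eq:fiber} holds on a countable dense set of them, and hence for all of them. This $\nu_\xi$ is a nonzero $4m$-residue of $\mu$ at $z(\xi)$. Its support lies in the closed set $\{\theta\in K:e(s(\xi_t),\theta)=0\text{ for all }t\}$, which is contained in $[M_{s(\xi)}]$. Finally $s(\xi)\notin\N_m$, so $M'=M_{s(\xi)}$ has dimension at most $j-m$.
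\end{proof}

\subsection{Proof of results in Section \ref{sec:ext}}

\subsubsection{Proof of Theorem \ref{thm:lag}}

\begin{proof}
Lemma \ref{lem:ccp} holds for each lag $y$, by the same proof on $\X\times A$. Theorem \ref{thm:iso} uses the Bellman equation only through that lemma, so it applies to the CCPs $P(a,x,y,\theta)$ at each fixed $y$. Write $\sim_y$ for the corresponding equivalence. Define $S$ and $\mu$ as in the proof of Theorem \ref{thm:id}, and suppose $\mu\ne0$. As in that proof, $\mu$ integrates to zero the product of CCPs along any action path of length at most $T$, for all real $x_2,x_3,\dots$.

Set $a_1=0$ and $\mu_0=P(0,x_1,a_0,\cdot)\,\mu$. For $y=0,\dots,J$ in turn, proceed as follows. Theorem \ref{thm:iso} gives a nonzero $n_y$-residue $\nu_y$ of $\mu_y$ at a point $z^y$, for the CCPs with lag $y$. It can be taken to be concentrated on the intersection of $S$ with one class of each of $\sim_0,\dots,\sim_y$. Extend the action path by $n_y-1$ choices of $y$, followed by one choice of $y+1$ modulo $J+1$. The lag equals $y$ in each of these $n_y$ periods. Let $\mu_{y+1}$ be $\nu_y$ multiplied by the numerators $\exp\delta_{a_t}$ of the CCPs in these periods, evaluated at $z^y$. These factors never vanish, so $\mu_{y+1}\neq0$. Taking $W$ to be the product of the numerators and any later CCPs shows that $\mu_{y+1}$ integrates to zero the product of CCPs along every continuation of the path within $T$ periods.

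At the end the lag is $0$ and at least $J(J+1)$ periods remain. The measure $\mu_{J+1}$ is concentrated on finitely many types. Relative to one of them, they are described by distinct lists of permutations $(\pi_0,\dots,\pi_J)$. Continue along an Euler circuit of the complete directed graph on $A$, which uses each pair $(y,a)$ with $a\ne y$ once. The values $\pi_y(a)$ on these pairs determine the list. The resulting products of CCPs are therefore linearly independent, as in the proof of Theorem \ref{thm:id}. Hence $\mu_{J+1}=0$, a contradiction.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:disc}}

\begin{proof}
It suffices to show that the CCPs determine the parameters. The argument uses the inversion of Hotz and Miller (1993). It is written with switching costs, and $\psi=0$ gives the other case. Suppressing $\theta$,
\begin{equation}\label{eq:hm}
V(x,y)=-\log P(0,x,y)+\rho\int V(x',0)\,F(dx'\mid x,0).
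\end{equation}
If $\rho$ is known, this contraction determines $V$. The log-odds then determine the payoffs, as in Magnac and Thesmar (2002), which proves (i).

In (ii), the integral in \eqref{eq:hm} is a constant. Hence, for $a\ge1$ and by continuation for all $x\in\R^k$,
\begin{gather*}
\delta_a(x,y)=\alpha_a+\psi_a1\{y=a\}+x^\top\beta_a+\rho\,\Lambda_a(x),\\
\Lambda_a(x)=\int\log P(0,x',0)\,F(dx'\mid x,0)-\int\log P(0,x',a)\,F(dx'\mid x,a).
\end{gather*}
The function $\Lambda_a$ is bounded and is determined by the CCPs. So $\beta_a$ and $\psi_a$ are determined, and so are $\rho$ and $\alpha$ provided $\Lambda_1$ is not constant.

Suppose $\Lambda_1$ is constant. Since $B_1$ is nonsingular and Gaussian convolution is injective on bounded functions, $P(0,\cdot,1)$ is then constant on $\X$. The CCPs sum to one, so this contradicts their linear independence.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:trans}}

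\begin{proof}
Let $\mu\ne0$ be the difference between two distributions that generate the same data given $X_1=x_1$. Let $f(x'\mid x,a,\theta)$ be the uncensored normal density, which is entire and zero-free in $(x,x')$. For $T'\le T$,
\[
\int\prod_{t<T'}P(a_t,x_t,\theta)\,f(x_{t+1}\mid x_t,a_t,\theta)\,d\mu(\theta)=0
\]
for $x_2,\dots,x_{T'}$ in the interior of $\X$, and by continuation for all real values.

Take a nonzero $n$-residue $\nu$ at $z$ from Theorem \ref{thm:iso}. Set $a_1=\dots=a_{n+1}=0$ and $x_{n+2}=0$, and apply the definition of a residue to the variables $x_2,\dots,x_{n+1}$. Let $\nu'\neq0$ be $\nu$ multiplied by $P(0,x_1,\theta)$ and by the first $n+1$ transition densities, evaluated at $z$. By \ref{h5}(iii), the later CCPs are the same for all types in $[\theta_1]$ and can be divided out. Thus $\nu'$ integrates to zero the product of transition densities along every real path of $3(J+1)D$ steps that starts at $0$.

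Consider a loop $0\to\xi\to\xi'\to0$ under action $a$. Its density is $C_a(\theta)\exp\langle\eta_a(\theta),\chi(\xi,\xi')\rangle$, where $C_a>0$ and
\begin{align*}
\chi(\xi,\xi')&=\big(\xi\xi^\top+\xi'\xi'^\top,\ \ \xi'\xi^\top,\ \ \xi+\xi'\big),\\
\eta_a&=\big(-\tfrac12(\Sigma_a^{-1}+B_a^\top\Sigma_a^{-1}B_a),\ \ \Sigma_a^{-1}B_a,\ \ (I-B_a)^\top\Sigma_a^{-1}c_a\big).
\end{align*}
The first components are symmetric, so both vectors lie in a space of dimension $D$. No nonzero linear functional of $\chi$ is constant. The partial derivatives of $\chi$, taken over all points, therefore span that space. It follows that the sum of $D$ copies of $\chi$, with separate arguments, has a surjective derivative somewhere, and its range contains an open set.

Run $D$ loops under each action. Then the Laplace transform of the image of $\prod_aC_a^D\,\nu'$ under $\eta=(\eta_a)_{a\in A}$ vanishes on an open set. That image has compact support, so it is zero.

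It remains to show that $\eta$ is injective on $[\theta_1]$, which gives the contradiction $\nu'=0$. The first two components of $\eta_a$ determine $(I-B_ae^{i\lambda})^*\Sigma_a^{-1}(I-B_ae^{i\lambda})$ for real $\lambda$. They hence determine the spectral density of the stationary autoregression with parameters $(B_a,\Sigma_a)$, and so its autocovariances. The Yule--Walker equations give $B_a$ and $\Sigma_a$. The third component then gives $c_a$, because $I-B_a$ is invertible. Injectivity now follows from \ref{h5}(ii) and (iii).
\end{proof}

\subsection{Proof of Corollary \ref{cor:est}}

\begin{proof}
The function $\log\int\prod_tP(a_t,x_t,\theta)\,dG'(\theta)$ is jointly continuous in the history and in $G'$. Both range over compact metric spaces when $G'$ is given the weak topology. The average log-likelihood therefore converges to its expectation uniformly in $G'$, almost surely. That expectation is continuous and, by Jensen's inequality and Theorem \ref{thm:id}, is uniquely maximized at $G$. Moving each $\theta$ to a nearest point of $\Theta_n$ yields feasible measures that converge to $G$. So every limit point of $\hat G_n$ maximizes the expectation, and equals $G$.
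\end{proof}

\end{document}
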